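# Mean-variance asset-liability management with cash flow under an unbounded exit time: closed-form strategy and a sharp solvability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multi-period mean-variance asset-liability problem with cash flow is studied without a terminal date. The exit time is independent of the market, the risk-free rate is deterministic, and the bank account has finite expected value at exit. Risk is the expected variance of the surplus given the exit date. When the maximal one-period Sharpe ratios are deterministic, we characterize solvability and obtain the optimal strategy and the efficient frontier in closed form, for arbitrary square-integrable cash flows and liabilities. The squared slope of the frontier is an explicit series. In serially dependent markets with matching upper and lower bounds on their multi-period investment opportunities, the same series decides whether a feasible problem is solvable. With zero interest, maximal one-period Sharpe ratios bounded away from zero and infinity, and eventually nonincreasing exit probabilities, a feasible problem is solvable if and only if the exit time has finite variance.

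## 1 Introduction

Many funds receive contributions, carry liabilities, and have no date by which they must close. The mean-variance model of Markowitz [1] is a standard way to weigh their return against their risk. Li and Ng [2] solved its multi-period version by embedding, and Cui et al. [3] introduced the mean-field formulation. Yi et al. [4] applied that formulation to an uncertain exit time, and Cui et al. [5] added a liability. Liu, Sun and Chen [6] included a cash flow correlated with the assets and the liability. Their Theorem 1 gives the optimal strategy for independent periods and an exit time capped at a fixed date.

The independence assumption has been relaxed on finite horizons. Costa and Araujo [7] treated intertemporal mean-variance criteria under regime switching, and Keykhaei [8] combined regime switching with uncertain exit. Schweizer [9] and Černý and Kallsen [10] developed quadratic hedging in general filtrations, and Deng and Zou [11] considered claims at several dates. In continuous time, Shao et al. [12] and Wei and Yong [13] studied mean-field linear-quadratic control with random coefficients.

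Infinite horizons were considered by Ni et al. [14], Barbieri and Costa [15], and Mei et al. [16]. Their cost weights are time-homogeneous apart from possible exponential discounting, which here corresponds to a memoryless exit time. Landriault et al. [17] studied random horizons with a different solution concept, that of equilibrium strategies. To our knowledge, it has not been determined for which exit laws the problem of [6] has a solution once the cap is removed. The question is substantive: Example 2 has independent returns, zero interest and a mean horizon of two periods, yet its infimum is $-\infty$.

In this paper, we keep the criterion, the deterministic interest rate and the independent exit time of [6]. We remove the cap and assume that the bank account has finite expected value at exit. There are three results.

- Theorem 1 solves the problem in closed form when the maximal one-period Sharpe ratios are deterministic. It contains the strategy of [6] as a special case.
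- Theorem 2 extends the solvability criterion to dependent markets satisfying conditions (U) and (L) below. It determines one plus the frontier slope up to a factor that is independent of the exit law and the interest rates. Proposition 1 verifies the conditions for classes of regime-switching, Gaussian factor and hidden-regime models.
- Theorem 3 turns the criterion into sharp moment conditions when interest is zero and the bounds in (U) and (L) are geometric. It also describes the limit of the capped problems.

We borrow the backward valuation of claims from [9], the opportunity process from [10], and the splitting into means and deviations from [3]. The proof of Theorem 2 adapts two ideas from weighted Hardy inequalities: duality for monotone functions [18] and blocking [19]. The versions we need are proved here.

Section 2 states the model and Section 3 gives its mean-field form. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

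## 2 Multi-period mean-variance portfolio selection model

Let $(\mathcal F_t)_{t\ge0}$ be a filtration with $\mathcal F_0$ trivial. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and $\widetilde X=X-\mathbb EX$. The risk-free asset has deterministic gross return $n_t>0$, and $R_t=\prod_{j<t}n_j$.

The vector $D_t\in\mathbb R^d$ of excess returns and the cash flow $c_t$ are $\mathcal F_{t+1}$-measurable. The liability $Q_t$ is $\mathcal F_t$-measurable. All three are square integrable, and $\mathrm{Cov}(D_t|\mathcal F_t)$ is a.s. positive definite. No independence across periods is assumed. Put

$$
\mathbf M_t=\mathbb E_t[D_tD_t'],\quad \theta_t=\mathbf M_t^{-1}\mathbb E_tD_t,\quad \Lambda_t=1-\theta_t'D_t,\quad z_t=1-\theta_t'\mathbb E_tD_t. \tag{1}
$$

Then $0<z_t\le1$, the quantity $1/z_t-1$ is the squared maximal conditional Sharpe ratio of period $t$, and

$$
\mathbb E_t[\Lambda_tD_t]=0,\qquad \mathbb E_t\Lambda_t=\mathbb E_t\Lambda_t^2=z_t. \tag{2}
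$$

The exit time $\kappa\in\{1,2,\dots\}$ is independent of $\mathcal F_\infty$. Let $p_t=\Pr\{\kappa=t\}$, $\mathbb T=\{t:p_t>0\}$ and $T=\sup\mathbb T\le\infty$. **Throughout we assume $\mathbb E[R_\kappa]<\infty$.** Sums weighted by $p_t$ run over $\mathbb T$.

A strategy is a sequence of $\mathcal F_t$-measurable vectors $v_t$, $0\le t<T$, of amounts held in the risky assets. Given $w_0$ and $\lambda>0$, the problem is

$$
\begin{cases}
\min\ \ \mathcal V-\lambda\mathcal M,\qquad \mathcal V=\sum_tp_t\mathrm{Var}(w_t-Q_t),\quad \mathcal M=\sum_tp_t\mathbb E[w_t-Q_t],\\[2pt]
\text{s.t.}\ \ \ w_{t+1}=n_tw_t+D_t'v_t+c_t.
\end{cases} \tag{3}
$$

As in [6], $\mathcal V$ is the expected conditional variance of the surplus given $\kappa$. It is not the total variance.

A strategy is *admissible* if $\mathcal V<\infty$ and the series $\mathcal M$ converges absolutely. The problem is *feasible* if an admissible strategy exists, and *solvable* if the minimum over admissible strategies is attained.

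## 3 Mean-field formulation

With $u_t=v_t/R_{t+1}$ we have

$$
\frac{w_t-Q_t}{R_t}=H_t+G_t,\qquad H_t=w_0+\sum_{j<t}\frac{c_j}{R_{j+1}}-\frac{Q_t}{R_t},\qquad G_t=\sum_{j<t}u_j'D_j. \tag{4}
$$

We call $G$ a *gain*, and write $m_t=\mathbb EG_t$ and $\sigma_t^2=\mathrm{Var}(G_t)$. Set

$$
a_t=p_tR_t^2,\qquad b_t=p_tR_t,\qquad \langle X,Y\rangle=\sum_ta_t\mathrm{Cov}(X_t,Y_t),\qquad \|X\|^2=\langle X,X\rangle.
$$

Note that $\sum_{t\in\mathbb T}b_t^2/a_t=1$. Let $\mathcal G$ be the space of gains with $\|G\|<\infty$, and let $\mathcal G_1$ be its subspace on which $\sum b_t|m_t|<\infty$. Define

$$
S=\sup_{G\in\mathcal G_1,\ \|G\|\le1}\sum_tb_tm_t,\qquad \bar S=\sup_{G\in\mathcal G,\ \|G\|\le1}\sum_tb_t|m_t|. \tag{5}
$$

Thus $0\le S\le\bar S\le\infty$.

The opportunity process is defined by

$$
L_{k,k}=1,\qquad L_{t,k}=\min_{u\in\mathbb R^d}\mathbb E_t[L_{t+1,k}(1-u'D_t)^2]. \tag{6}
$$

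By backward induction, the quadratic form $(x,u)\mapsto\mathbb E_t[L_{t+1,k}(x+u'D_t)^2]$ is a.s. positive definite and $0<L_{t,k}\le1$. Iterating (6) shows that every gain satisfies

$$
\mathbb E_t(G_k-x)^2\ge L_{t,k}(G_t-x)^2,\qquad t\le k,\quad x\in\mathbb R, \tag{7}
$$

with equality for a suitable choice of $u_t,\dots,u_{k-1}$.

**Lemma 1.** *The space $\mathcal G$ is a Hilbert space. Convergence in $\mathcal G$ implies convergence of $G_k$ in $L^2$ for $k\in\mathbb T$, and of $u_t$ in probability for $t<T$. If (3) is feasible, then the following hold.*

*(a) If $S=\infty$, the infimum in (3) is $-\infty$.*

*(b) If $\bar S<\infty$, there is a unique optimal strategy. It satisfies*

$$
\mathcal M=\mathcal M_0+\tfrac12\lambda S^2,\qquad \mathcal V=\mathcal V_0+\tfrac14\lambda^2S^2, \tag{8}
$$

*where $(\mathcal M_0,\mathcal V_0)$ belongs to the unique minimum-risk strategy. The efficient frontier is $\mathcal M=\mathcal M_0+S\sqrt{\mathcal V-\mathcal V_0}$, and it reduces to a point if $S=0$.*

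For the rest of this section let every $z_t$ be deterministic, and put $\ell_t=\prod_{j<t}z_j$. Then $L_{t,k}=\ell_k/\ell_t$. By (7), every strategy with $\mathcal V<\infty$ has square-integrable gains at all dates. Introduce the new control $e_t=u_t+\theta_t\widetilde G_t$. By (2),

$$
m_{t+1}=m_t+\mathbb E[e_t'D_t],\qquad \widetilde G_{t+1}=\Lambda_t\widetilde G_t+e_t'D_t-\mathbb E[e_t'D_t]. \tag{9}
$$

The map $u\mapsto e$ is a linear bijection from the strategies with square-integrable gains onto the adapted sequences with all $e_t'D_t\in L^2$. For $t<k$ define

$$
H_k^k=H_k,\qquad H_t^k=z_t^{-1}\mathbb E_t[\Lambda_tH_{t+1}^k],\qquad W_t^k=\widetilde H_{t+1}^k-\Lambda_t\widetilde H_t^k.
$$

By (2) and the Cauchy–Schwarz inequality these variables are square integrable, and $\mathbb EW_t^k=0$.

**Lemma 2.** *If every $z_t$ is deterministic, each strategy with square-integrable gains satisfies*

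$$
\mathcal V=\sum_{t<T}\frac1{\ell_{t+1}}\sum_{k>t}a_k\ell_k\,\mathrm{Var}(e_t'D_t+W_t^k)\in[0,\infty]. \tag{10}
$$

Each control occurs in only one term of the outer sum. No terminal or transversality condition is therefore needed.

## 4 The optimal strategy

A *profile* is a positive nonincreasing sequence $\ell$ with $\ell_0=1$. For any profile put

$$
\zeta_t=\sum_{k\ge t}b_k,\qquad B_t=\sum_{k\ge t}a_k\ell_k,\qquad \Phi(\ell)=\sum_{0\le t<T}(\ell_t-\ell_{t+1})\frac{\zeta_{t+1}^2}{B_{t+1}}. \tag{11}
$$

If $B_1=\infty$, then every $B_t$ is infinite and $\Phi(\ell)=0$.

First let the $z_t$ be deterministic, with $\ell_t=\prod_{j<t}z_j$ and $B_1<\infty$. Put $K_t=\sum_{k>t}a_k\ell_k\mathbb E(W_t^k)^2$. If some $K_t$ is infinite, set $\mathcal V_0=\infty$. Otherwise define

$$
W_t=\frac1{B_{t+1}}\sum_{k>t}a_k\ell_kW_t^k,\qquad g_t=\mathbb E_t[D_tW_t],\qquad x_t=-\mathbb E[\theta_t'g_t],\qquad h_t=\frac{\lambda\ell_{t+1}\zeta_{t+1}}{2B_{t+1}},
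$$

where the first series converges absolutely in $L^2$, and

$$
\begin{aligned}
\mathcal V_0&=\sum_{t<T}\frac1{\ell_{t+1}}\Big\{K_t-B_{t+1}\Big(\mathbb E[g_t'\mathbf M_t^{-1}g_t]+\frac{x_t^2}{z_t}\Big)\Big\},\\
\mathcal M_0&=\sum_tb_t\Big(\mathbb EH_t+\sum_{j<t}\frac{x_j}{z_j}\Big).
\end{aligned} \tag{12}
$$

The proof below shows that the terms of $\mathcal V_0$ are nonnegative.

**Theorem 1.** *Assume that every $z_t$ is deterministic, and let $\ell_t=\prod_{j<t}z_j$.*

*(a) Let $B_1<\infty$. Then $S=\bar S=\sqrt{\Phi(\ell)}$. Problem (3) is solvable if and only if $\mathcal V_0<\infty$, the series $\mathcal M_0$ converges absolutely, and $\Phi(\ell)<\infty$. In that case (8) holds with the constants (12), and the unique optimal strategy is*

$$
v_t^*=R_{t+1}\Big\{-\theta_t(G_t-\mathbb EG_t)-\mathbf M_t^{-1}g_t+\frac{x_t+h_t}{z_t}\,\theta_t\Big\}. \tag{13}
$$

*The expected optimal wealth is*

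$$
\mathbb E[w_t^*]=R_t\Big\{w_0+\sum_{j<t}\Big(\frac{\mathbb Ec_j}{R_{j+1}}+\frac{x_j+(1-z_j)h_j}{z_j}\Big)\Big\}. \tag{14}
$$

*(b) Let $B_1=\infty$. Then at most one strategy is admissible. If it exists, it is (13) with $h_t=0$, where $W_t$ is the $L^2$-limit of the averages of $W_t^k$, $t<k\le N$, with weights $a_k\ell_k$.*

**Remark 1.** In [6], $Q_{t+1}=y_tQ_t$ and $(D_t,c_t,y_t)$ is independent of $\mathcal F_t$. In that model put

$$
\beta_t=\sum_{k\ge t}p_k\prod_{j=t}^{k-1}n_j^2z_j,\qquad \eta_t=\sum_{k\ge t}p_k\prod_{j=t}^{k-1}n_j\mathbb E[\Lambda_jy_j].
$$

Suppose that the problem is solvable and that these series converge absolutely. Both hold automatically if $T<\infty$. Then

$$
g_t=\mathbb E[D_t]\sum_{j<t}\frac{\widetilde c_j}{R_{j+1}}+\frac1{R_{t+1}}\Big\{\mathrm{Cov}(D_t,c_t)-\frac{\eta_{t+1}}{\beta_{t+1}}\big(\mathbb E[y_tD_t]\widetilde Q_t+\mathrm{Cov}(D_t,y_t)\mathbb EQ_t\big)\Big\}.
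$$

Since $\mathrm{Cov}(D_t)^{-1}=\mathbf M_t^{-1}+\theta_t\theta_t'/z_t$, formula (13) becomes

$$
\begin{aligned}
v_t^*={}&-n_t\theta_t\widetilde w_t+\frac{\eta_{t+1}}{\beta_{t+1}}\mathbf M_t^{-1}\mathbb E[y_tD_t]\widetilde Q_t\\
&+\mathrm{Cov}(D_t)^{-1}\Big\{\frac{\lambda\zeta_{t+1}\mathbb ED_t}{2R_{t+1}\beta_{t+1}}-\mathrm{Cov}(D_t,c_t)+\frac{\eta_{t+1}}{\beta_{t+1}}\mathrm{Cov}(D_t,y_t)\mathbb EQ_t\Big\}.
\end{aligned}
$$

For $T<\infty$ this is the strategy of [6, Theorem 1], whose $\zeta_t$ is our $\zeta_t/R_t$. Comparison with (14) also shows that the liability terms in the expected wealth printed there need the factor $\eta_{j+1}\mathbb E[Q_j]/\beta_{j+1}$.

When $z_t$ is random, the equations (9) no longer hold in general. We instead compare the market with a profile $\ell$ through two conditions, each with a constant $C\ge1$.

**(U)** For every $t$, $\ \mathbb E\big[\inf_{k\ge t}L_{t,k}\,\ell_t/\ell_k\big]\ge C^{-2}$.

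**(L)** For every $t$ there is a gain $\Gamma$ with $\Gamma_k=0$ for $k\le t$ and $\mathbb E(1-\Gamma_k)^2\le C^2\ell_k/\ell_t$ for all $k>t$.

Condition (U) bounds the investment opportunities from above, and (L) bounds them from below. They concern only the excess returns and the filtration. Both are imposed in expectation, so unbounded Sharpe ratios are allowed.

**Theorem 2.** *Let $\ell$ be a profile. For all exit laws and risk-free rates with $\mathbb E[R_\kappa]<\infty$:*

*(a) (U) implies $1+\bar S\le15C\big(1+\sqrt{\Phi(\ell)}\big)$;*

*(b) (L) implies $1+\sqrt{\Phi(\ell)}\le15C(1+S)$.*

*If both conditions hold and (3) is feasible, then (3) is solvable if and only if $\Phi(\ell)<\infty$. The solution is then unique and satisfies (8). If $\Phi(\ell)=\infty$, the infimum is $-\infty$.*

**Proposition 1.** *The conditions hold, for some $C$, in the following markets.*

*(a) If $\rho_1\le z_t\le\rho_2$ for constants $0<\rho_1\le\rho_2<1$, then (U) holds with $\ell_t=\rho_1^t$ and (L) holds with $\ell_t=\rho_2^t$. The serial dependence is otherwise arbitrary.*

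*(b) Let $z_t=z(Y_t)$, where $Y$ is adapted and $z$ takes values in $(0,1]$. Given $\mathcal F_t$, let $Y_{t+1}$ be independent of $D_t$ with law $P(Y_t,\cdot)$. Suppose $P$ is a finite irreducible transition matrix or the kernel of a stable nondegenerate Gaussian AR(1) process, with invariant law $\pi$. Then (U) and (L) hold with $\ell_t=\rho^t$, where $\rho$ is the principal eigenvalue of $\mathcal Kf=z\,Pf$. Moreover, $\rho<1$ unless $z=1$ $\pi$-a.e.*

*(c) Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$ for a stationary sequence of random vectors, and let $D_t$ be a fixed function of $\xi_t$. Suppose the conditional law of $(\xi_t,\xi_{t+1},\dots)$ given $\mathcal F_t$ lies between $\gamma^{-1}$ and $\gamma$ times its unconditional law, for a constant $\gamma$. Then (U) and (L) hold with $\ell_t=\rho^t$, where $\rho=\lim_kL_{0,k}^{1/k}$. Moreover, $\rho<1$ if $\mathbb ED_0\ne0$.*

Part (c) includes observations emitted by a stationary finite hidden Markov chain with all transition probabilities at least $\varepsilon>0$. The predicted and the stationary state probabilities then lie in $[\varepsilon,1]$, so $\gamma=1/\varepsilon$ works.

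The last theorem takes $n_t\equiv1$. After rescaling, this also covers any model in which the criterion is applied to the discounted surplus.

**Theorem 3.** *Let $n_t\equiv1$. Assume (U) with $\ell_t=\rho_1^t$ and (L) with $\ell_t=\rho_2^t$, where $\rho_1,\rho_2\in(0,1)$.*

*(a) If $\mathbb E\kappa^2=\infty$, then $S=\infty$. If $p_t$ is eventually nonincreasing and $\mathbb E\kappa^2<\infty$, then $\bar S<\infty$. Hence, for eventually nonincreasing $p_t$, a feasible problem is solvable if and only if $\mathbb E\kappa^2<\infty$.*

*(b) For any exit law, $\mathbb E[\rho_1^{-\kappa}]<\infty$ implies $\bar S<\infty$. If $f\ge0$ and $\liminf_tf(t)\rho_2^t=0$, then some exit law has $\mathbb Ef(\kappa)<\infty$ and $S=\infty$. So this moment condition is best possible when $\rho_1=\rho_2$.*

*(c) Let $T=\infty$ and $\mathbb E\sup_{t\le\kappa}H_t^2<\infty$, and consider the problems with exit time $\kappa\wedge N$ as $N\to\infty$. If $\bar S<\infty$, their optimal values converge to that of (3), and their optimal portfolios converge in probability to $v_t^*$ at each date. If $S=\infty$, their optimal values tend to $-\infty$.*

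## 5 Numerical example

**Example 1.** Geometric exit with liability and cash flow

Take i.i.d. periods with the values used in [6]: $n_t=r=1.05$, $z_t=z=0.7855$, $\mathbb Ey_t=1.1$ and $\mathbb Ey_t^2=1.25$. Let $Q_0\ne0$, and allow any correlations for which the covariance matrix of $(D_t,c_t,y_t)$ has smallest eigenvalue $\varepsilon>0$. For $p_t=(1-q)q^{t-1}$ with $0<q<1/r$, formula (11) gives

$$
S^2=\frac{1-z}{z}\cdot\frac{1-qr^2z}{(1-qr)^2}.
$$

If $q<0.8$, the strategy $v=0$ is admissible. On the other hand, every strategy has

$$
\mathrm{Var}(w_{t+1}-Q_{t+1})\ge\varepsilon\,\mathbb EQ_t^2=\varepsilon Q_0^2\,1.25^t.
$$

The problem is therefore solvable exactly when $q<0.8$. The slope is about $0.828$ for $q=0.5$ and $1.456$ for $q=0.75$.

**Example 2.** Two exit laws with the same mean

Keep $z=0.7855$, let $n_t=1$, and drop the liability and the cash flow. The geometric law with mean $2$ gives $S\approx0.814$. The law

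$$
p_t=\frac4{t(t+1)(t+2)}
$$

also has mean $2$, but its variance is infinite. By Theorem 3, the infimum is $-\infty$. Every capped problem has a solution, but the optimal values diverge as the cap grows.

**Example 3.** Regime switching with sparse exit dates

Let $n_t=1$, with no liability or cash flow. In Proposition 1(b), take two regimes with $z=0.6$ and $z=1$, each persisting with probability $0.9$. Then

$$
\mathcal K=\begin{pmatrix}0.54&0.06\\0.10&0.90\end{pmatrix},\qquad \rho\approx0.916.
$$

Let $\Pr\{\kappa=j^2\}=(1-q)q^{j-1}$. Then $\zeta_{j^2}=q^{j-1}$, and $B_{j^2}$ lies between $(1-q)q^{j-1}\rho^{j^2}$ and $q^{j-1}\rho^{j^2}$. Thus $\Phi$ is comparable to $\sum_jq^{j-1}(\rho^{1-2j}-1)$.

By Theorem 2, the problem is solvable exactly when $q<\rho^2\approx0.839$. An i.i.d. market with the average value $z=0.8$ has the threshold $0.64$ instead.

## 6 Conclusion

We have removed the terminal date from the model of [6], assuming $\mathbb E[R_\kappa]<\infty$. With deterministic maximal Sharpe ratios, the solution is explicit and the squared frontier slope is the series $\Phi$. Under (U) and (L), the same series decides solvability of a feasible problem in a dependent market. For such markets we obtain two-sided bounds on the slope, but no closed-form strategy. Random interest rates and market-dependent exit times are left for further work.

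## References

[1] H. M. Markowitz, *Portfolio selection*, J. Finance **7** (1952), 77–91.

[2] D. Li and W. L. Ng, *Optimal dynamic portfolio selection: Multiperiod mean-variance formulation*, Math. Finance **10** (2000), 387–406.

[3] X. Y. Cui, X. Li, and D. Li, *Unified framework of mean-field formulations for optimal multi-period mean-variance portfolio selection*, IEEE Trans. Autom. Control **59** (2014), 1833–1844.

[4] L. Yi, X. P. Wu, X. Li, and X. Y. Cui, *A mean-field formulation for optimal multi-period mean-variance portfolio selection with an uncertain exit time*, Oper. Res. Lett. **42** (2014), 489–494.

[5] X. Y. Cui, X. Li, X. P. Wu, and L. Yi, *A mean-field formulation for multi-period asset-liability mean-variance portfolio selection with an uncertain exit time*, J. Oper. Res. Soc. **69** (2018), 487–499.

[6] W. Liu, Y. Sun, and X. Chen, *Mean-field formulation for mean-variance asset-liability management with cash flow under an uncertain exit time*, Open Math. **20** (2022), 24–37.

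[7] O. L. V. Costa and M. V. Araujo, *A generalized multi-period mean-variance portfolio optimization with Markov switching parameters*, Automatica **44** (2008), 2487–2497.

[8] R. Keykhaei, *Mean-variance portfolio selection with an uncertain exit-time in a regime-switching market*, RAIRO Oper. Res. **53** (2019), 1171–1186.

[9] M. Schweizer, *Variance-optimal hedging in discrete time*, Math. Oper. Res. **20** (1995), 1–32.

[10] A. Černý and J. Kallsen, *On the structure of general mean-variance hedging strategies*, Ann. Probab. **35** (2007), 1479–1531.

[11] J. Deng and B. Zou, *Quadratic hedging for sequential claims with random weights in discrete time*, arXiv:2005.06015.

[12] G. Shao, Z. Q. Xu, and Q. Zhang, *Stochastic LQ optimal control with random coefficients and a terminal mean-field cost*, arXiv:2605.26721.

[13] Q. Wei and J. Yong, *Mean-field stochastic linear-quadratic control problems with random coefficients: An operator-theoretic Lyapunov-Riccati framework*, arXiv:2612.20399.

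[14] Y. H. Ni, R. Elliott, and X. Li, *Discrete-time mean-field stochastic linear-quadratic optimal control problems, II: Infinite horizon case*, Automatica **57** (2015), 65–77.

[15] F. Barbieri and O. L. V. Costa, *Mean-field formulation for the infinite-horizon mean-variance control of discrete-time linear systems with multiplicative noises*, IET Control Theory Appl. **14** (2020), no. 17.

[16] H. Mei, R. Wang, Q. Wei, and J. Yong, *Infinite horizon mean-field linear-quadratic optimal control problems with switching and indefinite-weighted costs*, arXiv:2503.17622.

[17] D. Landriault, B. Li, D. Li, and V. R. Young, *Equilibrium strategies for the mean-variance investment problem over a random horizon*, SIAM J. Financial Math. **9** (2018), 1046–1073.

[18] E. Sawyer, *Boundedness of classical operators on classical Lorentz spaces*, Studia Math. **96** (1990), 145–158.

[19] K.-G. Grosse-Erdmann, *The Blocking Technique, Weighted Mean Operators and Hardy's Inequality*, Lecture Notes in Math. 1679, Springer, 1998.

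[20] H. H. Schaefer, *Banach Lattices and Positive Operators*, Springer, 1974.

## Appendix

### The Proof of Lemma 1

Let $k\in\mathbb T$. Taking $t=0$ and $x=m_k$ in (7) gives $\sigma_k^2\ge L_{0,k}m_k^2$. Hence

$$
\mathbb EG_k^2\le(1+L_{0,k}^{-1})\|G\|^2/a_k.
$$

For $t<k$, (7) also gives $\mathbb EG_k^2\ge\mathbb E\,\mathbb E_t[L_{t+1,k}(G_t+u_t'D_t)^2]$. The inner quadratic form is a.s. positive definite. So $\|G\|=0$ forces $u=0$, and along a Cauchy sequence in $\mathcal G$ each $u_t$ is Cauchy in probability.

The limits of the $u_t$ define a gain, which agrees with the $L^2$-limit at every date of $\mathbb T$. Fatou's lemma for sums gives convergence in norm. Thus $\mathcal G$ is a Hilbert space.

Let $X$ be the discounted surplus of an admissible strategy, with mean criterion $\mathcal M(X)$. The admissible discounted surpluses are exactly $X+G$ with $G\in\mathcal G_1$. Their cost is

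$$
\|X+G\|^2-\lambda\mathcal M(X)-\lambda\sum_tb_tm_t.
$$

The first term is bounded on $\|G\|\le1$, which proves (a).

If $\bar S<\infty$, then $\mathcal G_1=\mathcal G$, and $\sum b_tm_t=\langle G^\circ,G\rangle$ for some $G^\circ\in\mathcal G$ with $\|G^\circ\|=S$. Subtract from $X$ its projection on $\mathcal G$, so that $X\perp\mathcal G$. Then

$$
\mathcal V=\mathcal V_0+\|G\|^2,\qquad \mathcal M=\mathcal M_0+\langle G^\circ,G\rangle.
$$

The unique minimizer is $G=\lambda G^\circ/2$, and (b) follows. □

### The Proof of Lemma 2

Fix $k$ and put $X_t=H_t^k+G_t$. By (2), $\mathbb E_t[\Lambda_tX_{t+1}]=z_tX_t$. Since $z_t$ is deterministic,

$$
\mathbb E[\Lambda_t\widetilde X_t\widetilde X_{t+1}]=z_t\mathrm{Var}(X_t)=\mathbb E[\Lambda_t^2\widetilde X_t^2].
$$

So $\widetilde X_{t+1}-\Lambda_t\widetilde X_t$ is orthogonal to $\Lambda_t\widetilde X_t$. By (9), this difference equals $e_t'D_t-\mathbb E[e_t'D_t]+W_t^k$. Therefore

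$$
\mathrm{Var}(X_{t+1})=z_t\mathrm{Var}(X_t)+\mathrm{Var}(e_t'D_t+W_t^k).
$$

Iterate from $\mathrm{Var}(X_0)=0$ up to date $k$, multiply by $a_k$, and sum over $k$. All terms are nonnegative, so the two sums may be interchanged. □

### The Proof of Theorem 1

**Step 1: one period.** Let $W_t\in L^2$ have mean zero, and define $g_t$ and $x_t$ from it as in Section 4. Put

$$
e_t^0=-\mathbf M_t^{-1}g_t+\frac{x_t}{z_t}\theta_t,\qquad U_t=(e_t^0)'D_t+W_t-\frac{x_t}{z_t}.
$$

Because $g_t'\mathbf M_t^{-1}g_t\le\mathbb E_tW_t^2$, we have $(e_t^0)'D_t\in L^2$. Direct calculation gives

$$
\mathbb E[(e_t^0)'D_t]=x_t/z_t,\qquad \mathbb EU_t=0,\qquad \mathbb E_t[D_tU_t]=0.
$$

Consequently

$$
\mathbb EU_t^2=\mathbb E[U_tW_t]=\mathbb EW_t^2-\mathbb E[g_t'\mathbf M_t^{-1}g_t]-x_t^2/z_t,
$$

and every $e_t$ satisfies

$$
\mathrm{Var}(e_t'D_t+W_t)=\mathbb EU_t^2+\mathrm{Var}\big((e_t-e_t^0)'D_t\big). \tag{15}
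$$

**Step 2: minimum risk.** Let $B_1<\infty$. If $K_t=\infty$, the $t$-th inner sum in (10) is infinite for every $e_t$. Otherwise it equals

$$
B_{t+1}\mathrm{Var}(e_t'D_t+W_t)+K_t-B_{t+1}\mathbb EW_t^2.
$$

When all $K_t$ are finite, (15) shows that the terms of $\mathcal V_0$ are the minima of the terms of (10). It also gives

$$
\mathcal V=\mathcal V_0+\sum_{t<T}\frac{B_{t+1}}{\ell_{t+1}}\mathrm{Var}\big((e_t-e_t^0)'D_t\big). \tag{16}
$$

By (9), the mean series of the strategy $e^0$ is $\mathcal M_0$.

**Step 3: the slope.** Applying (10) with $H=0$ gives

$$
\|G\|^2=\sum_{t<T}\frac{B_{t+1}}{\ell_{t+1}}\mathrm{Var}(e_t'D_t).
$$

Let $\mu_t=\mathbb E[e_t'D_t]=\mathbb E[(e_t'D_t)(\theta_t'D_t)]$. By the Cauchy–Schwarz inequality, $\mu_t^2\le(1-z_t)(\mathrm{Var}(e_t'D_t)+\mu_t^2)$. Equivalently, $\mu_t^2\le(z_t^{-1}-1)\mathrm{Var}(e_t'D_t)$. Hence

$$
\sum_kb_k|m_k|\le\sum_t\zeta_{t+1}|\mu_t|\le\sqrt{\Phi(\ell)}\,\|G\|.
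$$

Conversely, take $e_t=\theta_t\ell_t\zeta_{t+1}/B_{t+1}$ for $t<N$ and $e_t=0$ afterwards. Then $\|G\|^2$ and $\sum b_km_k=\sum b_k|m_k|$ both equal the sum of the first $N$ terms of $\Phi(\ell)$. Thus $S=\bar S=\sqrt{\Phi(\ell)}$.

If $\Phi(\ell)<\infty$, the untruncated choice has $\|G\|^2=\langle G^\circ,G\rangle=\|G^\circ\|^2$. It is therefore $G^\circ$.

**Step 4: part (a).** If the three conditions hold, then $e^0$ is admissible and has minimum risk. By the proof of Lemma 1, the unique optimum is obtained by adding $\lambda G^\circ/2$. Its control is $e_t^0+\theta_th_t/z_t$. This is (13), and (9) gives (14).

Conversely, let (3) be solvable. Then $\mathcal V_0<\infty$ by Step 2, and $\Phi(\ell)<\infty$ by Lemma 1(a) and Step 3. The gains of $e^0$ and of the optimal strategy differ by an element of $\mathcal G=\mathcal G_1$. Hence $\mathcal M_0$ converges absolutely.

**Step 5: part (b).** Let $B_1=\infty$ and $\mathcal V<\infty$. Write $W_t^{(N)}$ for the weighted average over $t<k\le N$. By convexity and (10),

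$$
\mathrm{Var}\big(e_t'D_t+W_t^{(N)}\big)\le\frac{\ell_{t+1}\mathcal V}{\sum_{t<k\le N}a_k\ell_k}\longrightarrow0.
$$

So $W_t=\lim_NW_t^{(N)}$ exists in $L^2$, and $\mathrm{Var}(e_t'D_t+W_t)=0$. This limit does not depend on the strategy. By (15) and the positive definiteness of the conditional covariance, $e_t=e_t^0$. □

### The Proof of Theorem 2

We compare the slope with a blocked version of $\Phi$, and then use Theorem 1 to return to $\Phi$ itself.

Let $t_0=0$. Let $t_i$ be the first date $t\le T$ with $\ell_t\le\ell_{t_{i-1}}/4$, for as long as such a date exists. For a date $k\le T$, let $j(k)$ be the largest $j$ with $t_j\le k$. Then $\ell_k>\ell_{t_{j(k)}}/4$. For $i\ge1$ put

$$
\omega_i=\sqrt{\ell_{t_{i-1}}}\,\zeta_{t_i},\qquad \Delta^2=\sum_{i\ge1}\frac{\omega_i^2}{B_{t_i}}.
$$

The sum may be finite or empty. Since $\zeta$ is nonincreasing,

$$
\omega_{i+1}\le\omega_i/2. \tag{17}
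$$

**Step 1: (U) implies $\bar S\le C(2+3\Delta)$.** Let $G\in\mathcal G$ and $\phi_t=\inf_{k\ge t}L_{t,k}\ell_t/\ell_k\in[0,1]$. For $k\in\mathbb T$ with $k\ge t$, (7) gives

$$
\sigma_k^2\ge\frac{\ell_k}{\ell_t}\,\mathbb E[\phi_t(G_t-m_k)^2].
$$

In particular, $\bar m_t=\mathbb E[\phi_tG_t]/\mathbb E\phi_t$ is well defined, and $\bar m_0=0$. Jensen's inequality and (U) give

$$
|m_k-\bar m_t|\le C\sqrt{\ell_t/\ell_k}\;\sigma_k. \tag{18}
$$

Put $\nu_0=0$ and, for $i\ge1$,

$$
\nu_i=\inf\{\sigma_k/\sqrt{\ell_k}:k\in\mathbb T,\ k\ge t_i\}.
$$

This sequence is nondecreasing. Apply (18) at $t_{i-1}$ and at $t_i$ with the same $k\ge t_i$, and take the infimum over $k$. We obtain

$$
|\bar m_{t_i}-\bar m_{t_{i-1}}|\le\tfrac32C\sqrt{\ell_{t_{i-1}}}\,\nu_i.
$$

Inequality (18) also gives $|m_k-\bar m_{t_{j(k)}}|\le2C\sigma_k$. Telescope, multiply by $b_k$, and sum. Since $\sum b_k\sigma_k\le\|G\|$,

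$$
\sum_kb_k|m_k|\le2C\|G\|+\tfrac32C\sum_i\omega_i\nu_i. \tag{19}
$$

Let $\delta_i=(\nu_i^2-\nu_{i-1}^2)^{1/2}$. Interchanging nonnegative sums gives

$$
\sum_iB_{t_i}\delta_i^2=\sum_ka_k\ell_k\nu_{j(k)}^2\le\|G\|^2.
$$

If $B_1=\infty$, this forces every $\nu_i$ to vanish. Otherwise, $\nu_i\le\sum_{j\le i}\delta_j$, together with (17) and the Cauchy–Schwarz inequality, gives

$$
\sum_i\omega_i\nu_i\le2\sum_j\omega_j\delta_j\le2\Delta\|G\|.
$$

In both cases (19) proves the claim.

**Step 2: (L) implies $\Delta\le4C(1+S)$.** We may assume that $B_1<\infty$ and that $t_1$ exists. Fix $I\ge1$ such that $t_I$ exists. Now define

$$
\Delta_I^2=\sum_{i\le I}\frac{\omega_i^2}{B_{t_i}},\qquad \nu_i=\Big(\sum_{1\le j\le i\wedge I}\frac{\omega_j^2}{B_{t_j}^2}\Big)^{1/2},\qquad \alpha_i=(\nu_i-\nu_{i-1})\sqrt{\ell_{s_i}},
$$

where $s_i=t_i-1$. Let $\Gamma^i$ be the gain supplied by (L) for the starting date $s_i$. Put

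$$
G=\sum_{i\le I}\alpha_i\Gamma^i,\qquad A_k=\sum_{1\le i\le j(k)}\alpha_i.
$$

Only the terms with $i\le j(k)$ contribute to $G_k$. By (L) and Minkowski's inequality, $\mathbb E(G_k-A_k)^2\le C^2\ell_k\nu_{j(k)}^2$. Therefore

$$
\sum_ka_k\mathbb E(G_k-A_k)^2\le C^2\sum_ka_k\ell_k\nu_{j(k)}^2=C^2\Delta_I^2.
$$

It follows that $\|G\|\le C\Delta_I$ and $\sum b_k|m_k-A_k|\le C\Delta_I$. Since $A_k$ is bounded and $\sum b_k<\infty$, we have $G\in\mathcal G_1$.

Next, $\ell_{s_i}>\ell_{t_{i-1}}/4$. Summation by parts, (17), and $\nu_i\ge\omega_i/B_{t_i}$ for $i\le I$ give

$$
\sum_kb_kA_k=\sum_{i\le I}\alpha_i\zeta_{t_i}\ge\frac12\sum_{i\le I}(\nu_i-\nu_{i-1})\omega_i\ge\frac14\sum_{i\le I}\nu_i\omega_i\ge\frac14\Delta_I^2.
$$

Thus

$$
\tfrac14\Delta_I^2-C\Delta_I\le\sum_kb_km_k\le SC\Delta_I.
$$

Divide by $\Delta_I$ and take the supremum over $I$.

**Step 3: comparison of $\Delta$ and $\Phi$.** If $B_1=\infty$, both vanish. Otherwise consider an auxiliary market with one risky asset, whose excess returns are independent with variance $1$ and mean $(\ell_t/\ell_{t+1}-1)^{1/2}$. Use the same exit law and interest rates.

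In this market $z_t=\ell_{t+1}/\ell_t$ and $L_{t,k}=\ell_k/\ell_t$. Conditions (U) and (L) hold with $C=1$; for (L), take $\Gamma_k=1-\prod_{j=t}^{k-1}\Lambda_j$. By Theorem 1, both slopes in (5) equal $\sqrt{\Phi(\ell)}$. Steps 1 and 2 therefore give the deterministic inequalities

$$
\sqrt{\Phi(\ell)}\le2+3\Delta,\qquad \Delta\le4\big(1+\sqrt{\Phi(\ell)}\big).
$$

Combining these with Steps 1 and 2 in the original market proves (a) and (b). The remaining assertions follow from Lemma 1. □

### The Proof of Proposition 1

For a starting date $t$, the process $\Gamma_k=1-\prod_{j=t}^{k-1}\Lambda_j$ is a gain. We use it in (a) and (b).

(a) Induction in (6) gives $L_{t,k}\ge\rho_1^{k-t}$. By (2), $\mathbb E(1-\Gamma_k)^2\le\rho_2^{k-t}$.

(b) Conditional independence and backward induction give

$$
L_{t,k}=\mathbb E_t(1-\Gamma_k)^2=(\mathcal K^{k-t}1)(Y_t).
$$

In the finite case, the Perron–Frobenius theorem gives $\varphi>0$ with $\mathcal K\varphi=\rho\varphi$. Comparing $1$ with multiples of $\varphi$ shows that $\rho^{-j}\mathcal K^j1$ stays between two positive constants. This proves (U) and (L). The identity $\rho\int(\varphi/z)\,d\pi=\int\varphi\,d\pi$ shows that $\rho\le1$, with equality only if $z\equiv1$.

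In the Gaussian case, $P$ has a symmetric, strictly positive density $p(y,y')$ with respect to $\pi$, namely the Mehler kernel. The function $F(y)=\|p(y,\cdot)\|_{L^2(\pi)}\ge1$ is finite everywhere and lies in $L^2(\pi)$. Hence $\mathcal A=\sqrt z\,P\sqrt z$ is a self-adjoint Hilbert–Schmidt operator with a strictly positive kernel.

By Jentzsch's theorem [20, Section V.6], $\rho=\|\mathcal A\|$ is a simple eigenvalue with a positive unit eigenfunction $\psi$, and all other eigenvalues have smaller modulus. The function $\sqrt z\,\psi$ is the corresponding eigenfunction of $\mathcal K$. Also $\rho\le\int z\psi^2d\pi$, so $\rho\le1$, with equality only if $z=1$ a.e. For $j\ge2$,

$$
\mathcal K^j1(y)=z(y)\int p(y,y')\sqrt{z(y')}\,(\mathcal A^{j-2}\sqrt z)(y')\,\pi(dy').
$$

So, for every $y$, the positive sequence $\rho^{-j}\mathcal K^j1(y)$ has a positive limit and is bounded by $\rho^{-2}F(y)$. Its infimum $\phi(y)$ over $j\ge0$ lies in $(0,1]$.

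The law of $Y_t$ converges to $\pi$ in total variation. Hence $\inf_t\mathbb E\phi(Y_t)>0$, which is (U). For $t\ge1$, the density of $Y_t$ has $L^2(\pi)$-norm at most $F(Y_0)$. Hence $\sup_t\mathbb EF(Y_t)<\infty$, which gives (L).

(c) Put $\chi_k=L_{0,k}$. Once the past is fixed, a strategy started at $t$ is a strategy for the shifted sequence. By (7) and its equality case,

$$
\gamma^{-1}\chi_{k-t}\le L_{t,k}\le\gamma\chi_{k-t}.
$$

The recursion (6) is monotone and positively homogeneous, so $\gamma^{-1}\chi_j\chi_k\le\chi_{j+k}\le\gamma\chi_j\chi_k$. Apply Fekete's lemma to $\gamma\chi_k$ and to $\chi_k/\gamma$. It gives $\rho\in(0,1]$ with $\chi_k/\gamma\le\rho^k\le\gamma\chi_k$. Thus

$$
\gamma^{-2}\rho^{k-t}\le L_{t,k}\le\gamma^2\rho^{k-t},
$$

which proves (U).

For $N>t$, let $\Gamma^N$ start at $t$, attain $\mathbb E(1-\Gamma_N^N)^2=\mathbb EL_{t,N}$, and remain constant after $N$. By (7),

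$$
\mathbb E(1-\Gamma_k^N)^2\le\gamma^4\rho^{k-t},\qquad t\le k\le N.
$$

These gains are bounded in the Hilbert space of Lemma 1 formed with $p_k=2^{-k}$ and $R\equiv1$. Take a weakly convergent subsequence. The maps $G\mapsto G_k\in L^2$ are bounded and linear. So the limit vanishes up to $t$ and satisfies the last inequality for every $k\ge t$. This proves (L).

Finally, a shift-invariant event $A$ satisfies $\Pr(A|\mathcal F_t)\ge\Pr(A)/\gamma$ for all $t$. By martingale convergence it is trivial, so $\xi$ is ergodic. If $\mathbb ED_0\ne0$, choose $u$ with $u'\mathbb ED_0=1$. The mean ergodic theorem gives $k^{-1}\sum_{j<k}u'D_j\to1$ in $L^2$. Hence $\chi_k\to0$ and $\rho<1$. □

### The Proof of Theorem 3

Here $a_t=b_t=p_t$ and $\zeta_t=\Pr\{\kappa\ge t\}$. For $\ell_t=\rho^t$,

$$
\Phi(\ell)=\frac{1-\rho}{\rho}\sum_{1\le t\le T}\frac{\zeta_t^2}{\beta_t},\qquad \beta_t=\sum_{k\ge t}p_k\rho^{k-t}.
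$$

(a) If $T<\infty$, then $\mathbb E\kappa^2$ and $\Phi$ are finite and Theorem 2(a) applies. So let $T=\infty$. We have

$$
\sum_{t\le N}t\zeta_t\ge\frac12\mathbb E(\kappa\wedge N)^2,\qquad \sum_{t\le N}t^2\beta_t\le\frac{\mathbb E(\kappa\wedge N)^2}{1-\rho}.
$$

The Cauchy–Schwarz inequality and $N\to\infty$ give $\sum\zeta_t^2/\beta_t\ge(1-\rho)\mathbb E\kappa^2/4$. With $\rho=\rho_2$, Theorem 2(b) proves the first assertion.

Suppose $p$ is nonincreasing from $t_*$ on. For $t\ge t_*$ we have $\beta_t\ge p_t>0$ and

$$
\zeta_t^2\le2\sum_{k\ge t}p_k\sum_{j=t}^kp_j\le2p_t\sum_{k\ge t}(k-t+1)p_k.
$$

Hence $\sum_{t\ge t_*}\zeta_t^2/\beta_t\le\mathbb E[\kappa(\kappa+1)]$. With $\rho=\rho_1$, Theorem 2(a) proves the second assertion. Lemma 1 gives the equivalence.

(b) The Cauchy–Schwarz inequality gives $\zeta_{t+1}^2\le B_{t+1}\sum_{k>t}p_k/\ell_k$. Therefore $\Phi(\ell)\le\mathbb E[1/\ell_\kappa]-1$, and Theorem 2(a) gives the first assertion.

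For the second, let $\rho=\rho_2$ and $k_0=0$. Choose $k_j>k_{j-1}$ so that $q_j=\rho^{k_j-k_{j-1}}$ satisfies

$$
q_j\big(1+f(k_j)\big)\le2^{-j}.
$$

Put $p_{k_j}=q_j/\sum_iq_i\ge q_j$. Then $\mathbb Ef(\kappa)<\infty$. Since $B_{k_j}\le\rho^{k_j}\zeta_{k_j}$, the terms of (11) with $k_{j-1}\le t<k_j$ sum to at least

$$
(q_j^{-1}-1)\zeta_{k_j}\ge1-q_j\ge\tfrac12.
$$

So $\Phi(\ell)=\infty$, and Theorem 2(b) gives $S=\infty$.

(c) Write $X^N_t=X_{t\wedge N}$. Let $\mathcal G^N\subset\mathcal G_1$ consist of the gains in $\mathcal G$ with $u_t=0$ for $t\ge N$. These subspaces increase with $N$ and are closed by Lemma 1. The capped problem is (3) with $H^N$ in place of $H$ and with gains restricted to $\mathcal G^N$.

The hypothesis on $H$ makes $v=0$ admissible. By dominated convergence, $\|H^N-H\|\to0$ and $\mathbb EH_{\kappa\wedge N}\to\mathbb EH_\kappa$.

Let $G\in\mathcal G_1$. Every tail of the series $\sum_Np_N/\zeta_N$ is at least $1$, so that series diverges. On the other hand, $\sum_Np_N(\sigma_N^2+|m_N|)<\infty$. Hence $\zeta_N(\sigma_N^2+|m_N|)\to0$ along some sequence $N\to\infty$ in $\mathbb T$. Along this sequence,

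$$
\|G-G^N\|^2\le2\sum_{t>N}p_t\sigma_t^2+2\zeta_N\sigma_N^2\to0,\qquad \sum_tp_tm_{t\wedge N}\to\sum_tp_tm_t. \tag{20}
$$

Suppose $\bar S<\infty$. Then $\bigcup_N\mathcal G^N$ is dense in $\mathcal G$ by (20). The optimal capped gain is the $\langle\cdot,\cdot\rangle$-projection of $\lambda G^\circ/2-H^N$ on $\mathcal G^N$. It converges to the projection of $\lambda G^\circ/2-H$ on $\mathcal G$, which is the optimal gain of (3). The values converge by continuity, and the portfolios converge by Lemma 1.

Suppose $S=\infty$. By (20), for every $A>0$ some stopped gain has $\|G\|\le2$ and $\sum p_tm_t\ge A$. This gain is available for all large caps. The limit superior of the capped values is therefore at most

$$
(\|H\|+2)^2-\lambda(\mathbb EH_\kappa+A).
$$

Letting $A\to\infty$ completes the proof. □
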